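# Anti-learning without homeostasis in noisy integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor that excites a neuron is meant to strengthen the synapses that are active at the same time. In recent simulations of spike-timing-dependent plasticity (STDP) without homeostasis, the opposite happened once the weights had settled. We ask whether other parameters, or another neuron model, can repair this sign. The answer depends on the *response per spike*, the Laplace-transformed linear response divided by the firing rate. We prove that it strictly decreases with the mean input for one-dimensional integrate-and-fire neurons with additive white noise whose nonlinearity is nonincreasing up to some voltage and convex beyond it. This covers the perfect, leaky, quadratic, and exponential models, at every noise intensity and every finite threshold and reset. For the leaky neuron, we prove the same for the noise-intensity response and for synaptic kicks of any size. We then study the averaged weight dynamics for an exponential STDP window, with spike correlations taken to first order in the weight unless the neuron is leaky. If targets always receive more mean input than non-targets, at equal noise intensity, every stationary state stores associations with the wrong sign. If the two inputs are also constant, the expected recall accuracy is at most chance at every memory age. Lastly, we show by examples that spontaneous spikes, a saturating current, or a window with a finite rise time can restore the Hebbian sign.

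## I. Introduction

STDP with additive potentiation and multiplicative depression is a standard description of the experiments of Bi and Poo [1,2]. Because depression grows with the weight, the rule can stabilize itself, and one might expect it to support memory without further regulation. Stubenrauch, Auer, Kempter, and Lindner [3] tested this by training cue–target associations into a network of leaky integrate-and-fire (LIF) neurons. With homeostatic rescaling, training worked. Without it, the weights settled, and a newly trained association was then recalled worse than chance. This *anti-learning* was observed at one set of parameters.

The quantity that decides the sign is well known. The synaptic drift consists of a rate term and a cross-correlation term [4]. For weight-dependent STDP with all spike pairs contributing, the rate term has a zero that does not depend on the rates [2,5,6]. A supervisor can therefore shift the equilibrium weight only through the cross-correlation *divided by* the postsynaptic rate.

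Rubin, Lee, and Sompolinsky [5] postulated that this ratio falls with the output rate (their assumption (iii)). They supported this by simulating one neuron model and noted the resulting small decrease of the weights. The decrease is explicit for linear Poisson neurons [4,7] and for prescribed spike pairings [5,8]. For integrate-and-fire neurons, however, both the response and the rate depend nonlinearly on the input. The response of the LIF neuron is known in closed form [9,10], and nonlinear models have been treated asymptotically [11] and numerically [12]. There are also global results on the rate and interval variability of specific models [13]. We know of no proof of the postulate for a class of noisy integrate-and-fire neurons, nor of its consequences for stored associations.

Here we prove the postulate, for rate changes caused by the mean input, in a class of white-noise-driven neurons that contains all the standard convex models. The proof needs no closed form for the response. It compares a change of the input with a shift of the voltage axis. A counterexample shows that the shape condition cannot be dropped.

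Section II defines the models. In Sec. III we prove the monotonicity, first for the LIF neuron and then in general. In Sec. IV we deduce anti-learning for the averaged dynamics. Section V presents three ways to reverse it.

## II. Models

### A. Synapse model

A Poisson train of rate $\nu$ drives a neuron through a weight $w$. A spike pair with lag $\tau=t^{\rm post}-t^{\rm pre}$ changes $w$ by $\Delta_ce^{-\tau/\tau_c}$ if $\tau\ge0$ and by $-r_{ac}we^{\tau/\tau_{ac}}$ otherwise. All four constants are positive. For slow learning, the drift is [3,4]

$$D^{(1)}(w)=\nu r\,G(w),\qquad G(w)=\Delta_c\tau_c-r_{ac}\tau_{ac}w+\Delta_cS(w).\tag{1}$$

Here $r$ is the postsynaptic rate, and $\nu rS$ is the Laplace transform of the pre–post cross-correlation at $s=1/\tau_c$. Equivalently, $rS$ is the discounted number of extra output spikes caused by one extra input spike [14].

We describe all other input by a mean $\mu$ and a white noise of intensity $D$, and consider three levels of description:

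$$S(w)=wR,\tag{2a}$$

$$S(w)=wR+\tfrac12w^2Q,\tag{2b}$$

$$S(w)=r^{-1}\langle H(v+w)-H(v)\rangle .\tag{2c}$$

The responses per spike are $R=\alpha(is)/r$ and $Q=\beta(is)/r$, where $\alpha$ and $\beta$ are the susceptibilities to modulations of $\mu$ and $D$. The function $H(v)$ is the expectation of $\sum_ne^{-st_n}$ over the spike times of a neuron started at voltage $v$. The brackets denote the stationary average over $v$.

Equation (2a) is linear response, and Eq. (2b) is the form derived in Ref. [3]. Equation (2c) treats the extra spike to all orders in $w$.

### B. Neuron model

The voltage obeys

$$\dot v=F(v)+\mu+\sqrt{2D}\,\xi(t),\qquad D>0,\tag{3}$$

with Gaussian white noise $\xi$, a finite threshold $v_{\rm t}$, and a reset $v_{\rm r}<v_{\rm t}$. We take $F$ continuously differentiable, with $F'$ of at most polynomial growth. We consider inputs with $F(-\infty)+\mu>0$, so that $r>0$. Our shape condition is:

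**(C)** For some $v_*\le v_{\rm t}$, $F$ is nonincreasing on $(-\infty,v_*]$ and convex on $[v_*,v_{\rm t}]$.

It holds for $F=0$, $F=-v$, $F=v^2$, and $F=-v+\Delta_Te^{(v-v_T)/\Delta_T}$. Writing $x_+=\max(x,0)$, it implies that $(F')_+$ is nondecreasing.

### C. Training scheme

We use the scheme of Ref. [3], with silent non-cue inputs and no homeostasis. A matrix $W$ connects $M$ inputs to $N$ neurons. In each session, a cue $\boldsymbol q\in\{0,1\}^M$ with $f_cM\ge1$ ones and a target $\boldsymbol p\in\{0,1\}^N$ with $f_sN$ ones are drawn, where $0<f_s<1$. Both are uniform and independent of each other and of the past. For a time $T$, the weights follow

$$\dot W_{ij}=q_j\,D^{(1)}\big(W_{ij};\mu_i(t),D_i(t)\big).\tag{4}$$

The total input $(\mu_i(t),D_i(t))$ is continuous within a session. It may depend on the patterns, on all weights, and on a recurrent network. We require only that it stays in a compact set $\mathcal I_1$ for targets and in a compact set $\mathcal I_0$ for non-targets. If both sets are single points, we speak of *constant inputs*.

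A *stationary state* is a distribution of $W$, with nonnegative entries, that is unchanged by a session.

## III. Response per spike

### A. Representation by first-passage times

Let $b=F+\mu$, $B'=b$, and $\mathcal L=b\,\partial_v+D\,\partial_v^2$. Let $\phi(v)$ be the Laplace transform, at $s$, of the passage time from $v$ to the threshold. This function is positive, bounded, and increasing, with $\mathcal L\phi=s\phi$ and $\phi(v_{\rm t})=1$ [15]. Put $Z=1-\phi(v_{\rm r})$. Summing over successive interspike intervals gives $H(v)=\phi(\min(v,v_{\rm t}))/Z$.

For an observable $\Phi(v)$, Itô's formula with resets reads

$$\partial_t\langle\Phi\rangle=\langle\mathcal L\Phi\rangle-r(t)\,[\Phi(v_{\rm t})-\Phi(v_{\rm r})].\tag{5}$$

Choose $\Phi=\phi$ and switch on modulations $\delta\mu(t)$ and $\delta D(t)$. Then

$$(\partial_t-s)\langle\phi\rangle=\delta\mu\,\langle\phi'\rangle+\delta D\,\langle\phi''\rangle-Zr(t).$$

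After subtracting the stationary values, the left side has zero Laplace transform at $s$. To first order, therefore,

$$R=\frac{\langle\phi'\rangle}{rZ},\qquad Q=\frac{\langle\phi''\rangle}{rZ}.\tag{6}$$

These averages refer to the stationary density

$$P(z)=\frac rD\int_{\max(z,v_{\rm r})}^{v_{\rm t}}e^{[B(z)-B(y)]/D}\,dy.\tag{7}$$

### B. Leaky neuron

For $F=-v$, an integration by parts verifies that

$$\phi(v)\propto\int_0^\infty u^{s-1}e^{u(v-\mu)-Du^2/2}\,du.\tag{8}$$

Its derivatives satisfy $\mathcal L\phi^{(n)}=(s+n)\phi^{(n)}$. The stationary form of Eq. (5) thus gives

$$(s+n)\langle\phi^{(n)}\rangle=r[\phi^{(n)}(v_{\rm t})-\phi^{(n)}(v_{\rm r})].$$

Consequently,

$$R=\frac{\langle u\rangle_\omega}{s+1},\qquad Q=\frac{\langle u^2\rangle_\omega}{s+2},\qquad \omega(u)\propto u^{s-1}\big(e^{uv_{\rm t}}-e^{uv_{\rm r}}\big)e^{-\mu u-Du^2/2},\tag{9}$$

where $\omega$ is a probability density on $u>0$. These are the susceptibilities of Refs. [9,10] in an integral form similar to that of Ref. [16].

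For a function $X(u)$ that does not depend on the parameter being varied,

$$\partial_\mu\langle X\rangle_\omega=-{\rm Cov}_\omega(X,u),\qquad \partial_D\langle X\rangle_\omega=-\tfrac12{\rm Cov}_\omega(X,u^2).\tag{10}$$

Both covariances are positive if $X$ is nondecreasing and not constant. Appendix B writes the $w$-derivative of Eq. (2c) as such an average, with $X$ independent of $\mu$. We obtain:

**Result 1.** *For the LIF neuron and all $s,D>0$, both $R$ and $Q$ strictly decrease with $\mu$ and with $D$. For every $w>0$, the full response (2c) strictly decreases with $\mu$.*

### C. Convex nonlinearities

For the LIF neuron, changing $\mu$ is the same as shifting the voltage axis. Under condition (C), the two operations are related by inequalities, and these turn out to be sufficient.

**Result 2.** *For every neuron of Sec. II B satisfying (C), and all $s,D>0$, we have $\partial_\mu R<0$.*

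Dividing $F$, $\mu$, and $s$ by $D$ reduces the claim to $D=1$, which we assume during the proof.

#### 1. Local form of the response

For a function $\gamma$ bounded below by a positive constant, define

$$I_\gamma[\rho](y)=\int_{-\infty}^y\rho(z)\,e^{-\int_z^y\gamma}\,dz.$$

If $\rho$ grows at most polynomially, this is the only solution of $X'=\rho-\gamma X$ that does so. Appendix A supplies the growth bounds and the differentiability used below.

Set $a=\phi'/\phi$, $c=s/a$, and $\theta=\ln c$. The equation for $\phi$ gives

$$\theta'=b+a-c,\qquad \big(\ln e^B\phi'\big)'=c.\tag{11}$$

Insert Eq. (7) into Eq. (6) and exchange the integrals. By the second identity,

$$R=\frac1Z\int_{v_{\rm r}}^{v_{\rm t}}\lambda\,\phi'\,dy,\qquad \lambda=I_c[1].\tag{12}$$

Thus $R$ is an average of $\lambda$ with the normalized weight $\phi'/Z$.

We now differentiate $\theta'=b+a-c$ and $\lambda'=1-c\lambda$, once with respect to $\mu$ and once with respect to the voltage. This yields

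$$\psi\equiv\partial_\mu\theta=I_{a+c}[1],\qquad \theta'=I_{a+c}[F'],\tag{13}$$

$$\Lambda\equiv-\partial_\mu\lambda=I_c[c\lambda\psi],\qquad -\lambda'=I_c[c\lambda\theta'].\tag{14}$$

In particular, $0<\psi<\lambda$ and $\Lambda>0$.

Since $\ln\phi(y)=-\int_y^{v_{\rm t}}a$ and $\partial_\mu a=-a\psi$, the weight changes according to

$$h(y)\equiv\partial_\mu\ln\phi=\int_y^{v_{\rm t}}a\psi\,dz\ge0,\qquad g\equiv-\partial_\mu\ln\phi'=\psi-h.$$

Direct differentiation shows that

$$g\phi'=-(h\phi)',\qquad (g-\lambda)'=c(\lambda-\psi)>0.\tag{15}$$

By the first identity, the average of $g$ with weight $\phi'/Z$ is $\bar g=h(v_{\rm r})\phi(v_{\rm r})/Z>0$. Differentiating Eq. (12) gives

$$-Z\,\partial_\mu R=\int_{v_{\rm r}}^{v_{\rm t}}a\Lambda\,\phi\,dy+\int_{v_{\rm r}}^{v_{\rm t}}\lambda\,(g-\bar g)\,\phi'\,dy.\tag{16}$$

The first term is positive. The second is a covariance of no fixed sign, and we must show that it cannot outweigh the first.

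#### 2. Consequences of convexity

Let $\sigma=\theta'/\psi$. By Eq. (13), $\sigma(y)$ is a weighted average of $F'$ over voltages below $y$. Condition (C) therefore gives $\sigma\le(F')_+$. Equation (13) also gives

$$\sigma'=(F'-\sigma)/\psi.$$

Wherever $\sigma>0$, we thus have $F'\ge\sigma$ and $\sigma'\ge0$. Hence $\sigma_+$ is nondecreasing. Inserting $\theta'=\sigma\psi$ into Eq. (14) yields

$$-\lambda'\le\sigma_+\Lambda.\tag{17}$$

Suppose that $\lambda'(y)<0$. Then $\sigma(y)>0$, so $\theta'>0$ on $[y,v_{\rm t}]$, and by Eq. (14) $\lambda'$ stays negative there. Consequently there is a $v_1\in[v_{\rm r},v_{\rm t}]$ such that $\lambda$ is nondecreasing on $[v_{\rm r},v_1]$ and $\lambda'<0$ on $(v_1,v_{\rm t}]$.

For $y>v_1$, the identity $a'=-a\psi\sigma$ and the monotonicity of $\sigma$ give

$$h(y)=\int_y^{v_{\rm t}}\frac{-a'}{\sigma}\,dz\le\frac{a(y)-a(v_{\rm t})}{\sigma(y)}<\frac{a(y)}{\sigma(y)}.$$

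Together with Eq. (17), this is the central estimate:

$$-\lambda'h<a\Lambda\qquad\text{on }(v_1,v_{\rm t}].\tag{18}$$

#### 3. Bound on the covariance

Define $\Gamma(y)=\int_{v_{\rm r}}^y(g-\bar g)\phi'\,dz$. Since $\Gamma(v_{\rm t})=h(v_{\rm t})=0$, Eq. (15) gives

$$\Gamma=-h\phi+\bar g\,(1-\phi)\ge-h\phi.\tag{19}$$

For $0<\ell<\lambda(v_1)$, the subset of $[v_{\rm r},v_{\rm t}]$ on which $\lambda\ge\ell$ is an interval $[y_-,y_+]$. We claim that

$$\Gamma(y_+)-\Gamma(y_-)\ge-h(y_+)\phi(y_+).\tag{20}$$

If $\Gamma(y_-)\le0$, this follows from Eq. (19).

If $\Gamma(y_-)>0$, then $y_->v_{\rm r}$ and $\lambda(y_-)=\ell$. Because $g-\lambda$ increases, we have

$$g\le g(y_-)\ \text{ on }[v_{\rm r},y_-],\qquad g\ge g(y_-)\ \text{ on }[y_-,y_+].$$

The first inequality and $\Gamma(y_-)>0$ force $g(y_-)>\bar g$. The second then gives $\Gamma(y_+)\ge\Gamma(y_-)$. This proves Eq. (20).

We integrate Eq. (20) over $\ell$. The left side becomes $\int\lambda\Gamma'\,dy$, the covariance term in Eq. (16). On the right, levels $\ell\le\lambda(v_{\rm t})$ have $y_+=v_{\rm t}$ and contribute nothing. For the other levels we substitute $\ell=\lambda(y_+)$. The outcome is

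$$-Z\,\partial_\mu R\ \ge\ \int_{v_{\rm r}}^{v_{\rm t}}a\Lambda\,\phi\,dy-\int_{v_1}^{v_{\rm t}}(-\lambda')h\,\phi\,dy\ >\ 0,\tag{21}$$

where the last step uses Eq. (18). This completes the proof of Result 2.

## IV. Dynamics of learning

Suppose that every mean input in $\mathcal I_1$ exceeds every mean input in $\mathcal I_0$. Results 1 and 2 then give

$$\max_{\mathcal I_1}G(w)<\min_{\mathcal I_0}G(w)\qquad\text{for all }w>0\tag{22}$$

in each of the following cases:

- any neuron satisfying (C), with Eq. (2a) and a common $D$;
- the LIF neuron with Eq. (2a) or (2b), if no noise intensity in $\mathcal I_1$ is smaller than one in $\mathcal I_0$;
- the LIF neuron with Eq. (2c) and a common $D$.

Equation (22) does not order the drifts $\nu rG$, because targets fire faster. At small weights their synapses do grow faster. We now show that stationarity removes this advantage, however large the difference in rates.

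### A. Stationary states

**Result 3.** *Assume Eq. (22). In every stationary state of Eq. (4), a cue-to-target weight just after training is stochastically smaller than the same weight would be as a cue-to-non-target weight. The two distributions differ, so their means, if finite, are strictly ordered.*

Let $w$ and $w'$ be the values of $W_{ij}$ before and after a session. The net probability flux through the level $y\ge0$ is

$$J_p(y)=\Pr(w'>y\mid q_j=1,\,p_i=p)-\Pr(w>y).$$

The patterns are independent of $w$, and uncued weights do not move. Stationarity therefore requires

$$f_sJ_1(y)+(1-f_s)J_0(y)=0.\tag{23}$$

By Eq. (22) and $G(0)>0$, the relatively open sets

$$U=\{y:\min_{\mathcal I_0}G(y)>0\},\qquad V=\{y:\max_{\mathcal I_1}G(y)<0\}$$

cover $[0,\infty)$. A non-target weight cannot cross a level in $U$ downward, so $J_0\ge0$ there. A target weight cannot cross a level in $V$ upward, so $J_1\le0$ there. In either case, Eq. (23) supplies the other sign. Hence

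$$J_1(y)\le0\le J_0(y)\qquad\text{for all }y,\tag{24}$$

which is the stochastic ordering.

For strictness, suppose that $\Pr(w\in U)>0$. A non-target weight starting in $U$ rises past some rational level in $U$ and cannot return. There are countably many such levels, so $J_0(y)>0$ at one of them. Otherwise $w\in V$ almost surely, and the same argument gives $J_1(y)<0$ at some level. This proves Result 3.

### B. Recall

Following Ref. [3], we test an association after $k$ further sessions by selecting the $f_sN$ neurons with the largest sums $\sum_jW_{ij}q_j$. Ties are broken by an independent random order. The accuracy $\mathcal A_k$ is the fraction of selected neurons that are targets. Guessing has expected accuracy $f_s$.

**Result 4.** *Assume Eq. (22) and constant inputs. In every stationary state, $\langle\mathcal A_k\rangle\le f_s$ for all $k\ge0$.*

Write $G_p$ for $G$ at input $\mathcal I_p$, and $\mathcal T_p$ for the increasing map by which a session acts on a cued weight. At a level with $G_1(y)>0$, both drifts point upward. Both fluxes are then nonnegative and, by Eq. (23), zero. The argument with rational levels shows that $\Pr(G_1(w)>0)=0$. Likewise $\Pr(G_0(w)<0)=0$. Thus, almost surely,

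$$\mathcal T_1(w)\le w\le\mathcal T_0(w).\tag{25}$$

Now condition on neuron $i$ being a target of the tested association. Exchange its label with that of a uniformly chosen non-target, keeping all other sessions fixed. This produces the target distribution conditioned on $p_i=0$.

By Eq. (25), the exchange can only raise the weights of neuron $i$ and lower those of its partner. Later sessions preserve these orderings, and no other neuron is affected. Therefore

$$\Pr(i\text{ selected}\mid p_i=1)\le\Pr(i\text{ selected}\mid p_i=0).$$

It follows that $\Pr(i\text{ selected},\,p_i=1)\le f_s\Pr(i\text{ selected})$. Summing over $i$ proves Result 4.

### C. Size and lifetime of the inverted trace

For Eq. (2a) with constant inputs, the trace is explicit. Assume $\kappa_p=r_{ac}\tau_{ac}-\Delta_cR_p>0$ for $p=0,1$. Then

$$\mathcal T_p(w)=w+\vartheta_p(w_p-w),\qquad w_p=\frac{\Delta_c\tau_c}{\kappa_p},\qquad \vartheta_p=1-e^{-\nu r_p\kappa_pT}.$$

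These maps are contractions, so a unique stationary state exists. With $\bar\vartheta=f_s\vartheta_1+(1-f_s)\vartheta_0$, its mean weight is

$$m=\frac{f_s\vartheta_1w_1+(1-f_s)\vartheta_0w_0}{\bar\vartheta}.$$

Let $K_p^{(k)}$ be the mean weight from the cue to neurons of type $p$, after $k$ further sessions. The initial difference is $\mathcal T_1(m)-\mathcal T_0(m)$, and each session multiplies it by $1-f_c\bar\vartheta$. Hence

$$K_1^{(k)}-K_0^{(k)}=-\frac{\vartheta_0\vartheta_1}{\bar\vartheta}\,(w_0-w_1)\,(1-f_c\bar\vartheta)^k,\tag{26}$$

which is strictly negative under Eq. (22). Because the drift is affine, adding the Itô noise of the synaptic Langevin equation of Ref. [3], without clipping, leaves Eq. (26) unchanged.

## V. What restores the Hebbian sign?

If $G_0<G_1$ for all $w>0$, the arguments of Sec. IV apply with the roles exchanged, and targets receive the larger weights. An inhibitory supervisor achieves this directly. Here we give three examples with an *excitatory* supervisor and constant inputs.

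### A. Spontaneous spikes

Let the LIF neuron also fire and reset at the times of an independent Poisson process of rate $\varepsilon>0$. Threshold crossings then occur at rate $r-\varepsilon$. This rate replaces $r$ in Eq. (5), which gains the term $\varepsilon[\Phi(v_{\rm r})-\langle\Phi\rangle]$.

Write $\phi_\varsigma$ for the function (8) with Laplace variable $\varsigma$, normalized at threshold. The derivation of Eq. (6) goes through with $\phi=\phi_{s+\varepsilon}$, so $R,Q>0$. For $n=1,2$, stationarity gives

$$(s+n)\langle\phi^{(n)}\rangle\le(r-\varepsilon)\,\phi^{(n)}(v_{\rm t}).$$

The fraction of intervals that end at threshold is $(r-\varepsilon)/r=\phi_\varepsilon(v_{\rm r})$. Thus

$$R\le\frac{\phi_\varepsilon(v_{\rm r})\,\phi'(v_{\rm t})}{Z},\qquad Q\le\frac{\phi_\varepsilon(v_{\rm r})\,\phi''(v_{\rm t})}{Z}.\tag{27}$$

As $\mu\to-\infty$, Laplace's method applied to Eq. (8) gives $Z\to1$, $\phi^{(n)}(v_{\rm t})=O(|\mu|^n)$, and $\phi_\varepsilon(v_{\rm r})=O(e^{-|\mu|(v_{\rm t}-v_{\rm r})/D})$. Both responses therefore tend to zero.

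Fix any $\varepsilon>0$, $D>0$, and target input $\mu_1$. For sufficiently low non-target input $\mu_0$, we then have $G_0<G_1$ under Eq. (2a) or (2b). The few spikes of a strongly inhibited non-target are mostly unrelated to the cue, so they draw its weights toward the lower, rate-based fixed point.

### B. A saturating current

Take $D=1$, $v_{\rm r}=0$, $v_{\rm t}=1$, and $\mu>0$. Let $F=-A$ on $(-L,0)$ and $F=0$ elsewhere. The current rises at $v=0$ and then saturates, violating (C). Equations (11) and (12) do not rely on (C) and still apply.

As $L\to\infty$, $c(0)$ tends to the positive root $c_A$ of $c^2-(\mu-A)c-s=0$, and $\lambda(0)\to1/c_A$. Next let $A\to\infty$, so that $c_A\sim s/A$.

Rescale $\phi$ to have $\phi'(0)=1$, replacing $Z$ by $\phi(1)-\phi(0)$. Then $\phi(0)=c_A/s\to0$, and on $[0,1]$

$$\phi(v)\to e^{-\mu v/2}\,\frac{\sinh\gamma v}{\gamma},\qquad\gamma=\sqrt{\mu^2/4+s}.$$

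The identity $(\lambda\phi')'=\phi'-\mu\lambda\phi'$ gives $\lambda\phi'=e^{-\mu v}/c_A+O(1)$ there. By Eq. (12),

$$\frac{sR}{A}\to\frac{\sinh(\mu/2)/(\mu/2)}{\sinh(\gamma)/\gamma}.\tag{28}$$

The right side is smaller than one and tends to one as $\mu\to\infty$. Hence there are $\mu_0<\mu_1$ with $R(\mu_0)<R(\mu_1)$ for suitable finite $A$ and $L$. The inequality survives smoothing the two steps of $F$, by continuous dependence of the differential equations on their coefficients. Result 2 is therefore false without a shape condition.

### C. A window with a finite rise time

Replace the causal window by $\Delta_c(e^{-\tau}-e^{-2\tau})$. The rate term in $G$ remains independent of the input, and $R$ in Eq. (2a) becomes $R|_{s=1}-R|_{s=2}$. For the LIF neuron with $v_{\rm r}=0$, $v_{\rm t}=1$, and $\mu>1$, dominated convergence in Eq. (9) gives

$$\lim_{D\to0}\big(R|_{s=1}-R|_{s=2}\big)=-\frac1{6\mu(\mu-1)(2\mu-1)}.\tag{29}$$

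This increases with $\mu$. For any $1<\mu_0<\mu_1$ and sufficiently weak noise, the sign is Hebbian. A related sensitivity to the window at short lags was found by Babadi and Abbott [17].

## VI. Discussion

Within the averaged dynamics and the cases listed below Eq. (22), anti-learning cannot be tuned away. It persists for all STDP amplitudes and time constants, session lengths, and sparseness levels. At first order in the weight, it also persists when the leaky neuron is replaced by a quadratic or exponential one.

The supervisor of Ref. [3] raises both the mean and the intensity of the input. At equal cue and recurrent input, Result 1 therefore places the first zero of the target drift below that of the non-target drift. An excitatory supervisor makes a synapse move faster, but toward a lower equilibrium. Homeostasis can exploit the difference in speed by holding the weights well below both equilibria. Section V A shows that it is not the only way to obtain the Hebbian sign, although we have not determined the memory capacity of that alternative.

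Our statements about memory concern Eq. (4), not the underlying jump process. They require the ordering (22), which we have not verified for the time-dependent inputs in the simulations of Ref. [3]. The statement about recall also requires constant inputs. Colored noise, adaptation, and finite kicks in nonleaky neurons remain open.

Result 2 can be tested without inducing plasticity. Inject weak current pulses on a white-noise background of fixed intensity. Weight the excess firing after each pulse by $e^{-s\tau}$, integrate over $\tau$, and divide by the mean rate. If this ratio increases with the holding current for any $s>0$, no model of Sec. II B satisfying (C) describes the cell.

## Appendix A: Growth bounds and differentiability

Let $D=1$. Choose $v_0$ such that $b\ge b_0>0$ below $v_0$, locally uniformly in $\mu$. We have $(e^B\phi')'=se^B\phi$. The limit of $e^B\phi'$ at $-\infty$ must vanish, since $\phi$ is bounded. Hence

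$$\phi'(y)=s\int_{-\infty}^ye^{B(z)-B(y)}\phi(z)\,dz>0.$$

For $y\le v_0$, monotonicity of $\phi$ gives $a\le s/b_0$. Therefore $\phi(z)\ge e^{-s/b_0}\phi(y)$ on $[y-1,y]$. Restricting the integral to this interval gives

$$a(y)\ge\frac{se^{-s/b_0}}{1+\max_{[y-1,y]}b}.$$

Thus $c$ lies between a positive constant and a polynomial. It follows that $\lambda$ is bounded and that $\theta$, $\theta'$, and $\lambda'$ grow at most polynomially. This justifies the voltage derivatives in Eqs. (13) and (14).

For the derivatives in $\mu$, write Eq. (11) as $\theta'=b+se^{-\theta}-e^\theta$. Subtracting the equations at $\mu+\delta$ and $\mu$ gives

$$\frac{\theta_{\mu+\delta}-\theta_\mu}{\delta}=I_{\gamma_\delta}[1],$$

where $\gamma_\delta\ge2\sqrt s$ is the mean of $e^\theta+se^{-\theta}$ between the two values of $\theta$. The quotient is bounded by $1/(2\sqrt s)$, so $\gamma_\delta\to a+c$ locally uniformly. Dominated convergence yields the formula for $\psi$. Similarly,

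$$\frac{\lambda_\mu-\lambda_{\mu+\delta}}{\delta}=I_{c_{\mu+\delta}}\!\left[\lambda_\mu\,\frac{c_{\mu+\delta}-c_\mu}{\delta}\right]\to I_c[c\lambda\psi].$$

## Appendix B: Kicks of finite size

For the LIF neuron, Eq. (2c) gives

$$S'(w)=\frac1{rZ}\int_{-\infty}^{v_{\rm t}-w}P(z)\,\phi'(z+w)\,dz.$$

Insert Eqs. (7) and (8), calling the integration variable of the latter $u'$. Substitute

$$y=v_{\rm t}-\zeta,\qquad z=y-D\ell,\qquad u=u'+\ell.$$

The exponents combine to $u(y-\mu)-Du^2/2+(u-\ell)w$. With $d=v_{\rm t}-v_{\rm r}$, the domain becomes $0<\ell<u$ and $\zeta_\ell<\zeta<d$, where $\zeta_\ell=\min\{d,(w-D\ell)_+\}$. Integrating over $\zeta$ gives $S'(w)=\langle X\rangle_\omega$, with

$$X(u)=\int_0^u\Big(1-\frac\ell u\Big)^{s}e^{-\ell w}\,e^{u(w-\zeta_\ell)}\,\frac{1-e^{-u(d-\zeta_\ell)}}{1-e^{-ud}}\,d\ell .$$

Every factor is nonnegative and nondecreasing in $u$. For the third factor, this holds because $\zeta_\ell\le w$. For the last, it follows by logarithmic differentiation, since $x/(e^x-1)$ decreases.

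Moreover, $X$ does not depend on $\mu$, tends to zero as $u\to0$, and is positive for large $u$. Equation (10) therefore gives $\partial_\mu S'(w)<0$. Since $S(0)=0$, integration over $w$ completes the proof of Result 1.
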